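# Ridge Regression with Frequent Directions: Exact Bias and Optimal One-Pass Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequent Directions (FD) approximates ridge regression in one pass over the data. Dickens (2020) stated that $k+O(\Delta_k/(\gamma\theta))$ sketch rows preserve bias, variance and mean-squared error (MSE) to relative error $\theta$. Here $\gamma$ is the penalty and $\Delta_k$ is the squared Frobenius mass outside the top $k$ directions. We show that the bias and MSE claims fail, and we determine how much space is needed. A different deterministic estimator achieves the claimed upper bounds at the claimed size. A randomized estimator has *exactly* the bias of ridge regression and replaces $1/\theta$ by $\sqrt{\rho/\theta}$ for the MSE, where $\rho$ is a signal-to-error ratio. The better of the two is optimal among all one-pass algorithms, up to the word size. For prediction risk we obtain a cube-root dependence on $1/\theta$. A second pass removes $\rho$ from the MSE bound.

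## 1 Introduction

Given $A\in\mathbb R^{n\times d}$, $y\in\mathbb R^n$ and $\gamma>0$, ridge regression minimises
$$f(x)=\tfrac12\|Ax-y\|^2+\tfrac\gamma2\|x\|^2 .$$
Its solution is $x^\star=H^{-1}A^\top y$, where $H=A^\top A+\gamma I$. If the rows arrive in a stream, accumulating $H$ takes $d^2$ words.

Frequent Directions (Liberty, 2013; Ghashami et al., 2016) keeps a matrix $B$ with $O(m)$ rows such that
$$0\preceq A^\top A-B^\top B\preceq \frac{\Delta_k}{m-k}\,I,\qquad \Delta_k=\|A-A_k\|_F^2 .$$
Here $k<m$, and $A_k$ is a best rank-$k$ approximation of $A$. Shi and Phillips (2021) used it to define *FD Ridge Regression* (FDRR), which returns $(B^\top B+\gamma I)^{-1}A^\top y$. They bounded its distance from $x^\star$ by a fraction of $\|x^\star\|$.

Under a linear model $y=Ax_0+\varepsilon$, the relevant scale is the statistical error $\|x^\star-x_0\|$, which can be far below $\|x^\star\|$. Dickens (2020, Theorems 2–4) states that the squared bias, variance and MSE of FDRR lie between $1-\theta$ and $1/(1-\theta)$ times those of $x^\star$ when
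$$m=k+\frac{\Delta_k}{(1-\sqrt{1-\theta})\,\gamma}.\tag{1}$$
The variance statement is true, but the other two ratios can be arbitrarily large (Proposition 1). This leaves two questions.

1. **Achievability.** Can a one-pass sketch of size (1) match the MSE of ridge regression for every design and every $x_0$?
2. **Optimality.** When does a smaller sketch suffice, and how small can it be?

### 1.1 Contributions

Write $b=\Delta_k/((m-k)\gamma)$ and $\rho=\mathbb E\|x^\star\|^2/\mathsf{MSE}(x^\star)$.

1. **Statistical results.** We give two one-pass estimators that use $O(md)$ space, the second in expectation.
   - The first is deterministic. It increases squared bias, variance and MSE by a factor of at most $(1+b)^2$ (Theorem 1).
   - The second is randomized and has mean exactly $x^\star$. It leaves the bias unchanged and increases the MSE by a factor of at most $1+2\rho b^2$, which is *second order* in $b$. Its excess prediction risk is *third order* in $1/m$ (Theorem 2).

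2. **Optimality.** Our main result (Theorem 4) determines, up to the word size, the one-pass space needed to guarantee
$$\mathsf{MSE}(\hat x)\le(1+\theta)\,\mathsf{MSE}(x^\star)+\zeta^2\,\mathbb E\|x^\star\|^2 .$$
The answer is
$$\Theta\Big(d\cdot\min\Big\{d,\;k+\frac{\Delta_k}{\gamma\max\{\theta,\zeta\}}\Big\}\Big).$$
The lower bound covers randomized and nonlinear algorithms with unlimited computation.

3. **Optimization results.** With $t\ge2$ passes we obtain exact bias and an MSE ratio in $[1,\,1+4b^{2t-2}]$, for every $\rho$ (Theorem 5).

### 1.2 Related Work

| Method | Passes | $m-k$, in units of $\Delta_k/\gamma$ | Bias relative to $x^\star$ |
|---|---|---|---|
| FDRR, from the error bound of Shi and Phillips | 1 | $O(\sqrt\rho/\theta)$ | no relative bound |
| FDRR, as stated by Dickens | 1 | $O(1/\theta)$, refuted here | refuted here |
| Theorem 1 | 1 | $O(1/\theta)$ | factor $1\pm O(\theta)$ |
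| Theorem 2 | 1 | $O(\sqrt{\rho/\theta})$ | identical |
| Theorem 3 (space $md$ counted in bits) | 1 | $\Omega(\min\{1/\theta,\sqrt{\rho/\theta}\})$ | unrestricted |
| Theorem 5 | 2 | $O(1/\sqrt\theta)$ | identical |

*Table 1. Sketch size for $\mathsf{MSE}(\hat x)\le(1+\theta)\mathsf{MSE}(x^\star)$ when $\rho\ge1$. Remark 3 gives the precise sense of the lower bound.*

The closest work is that of Dickens (2020) and of Shi and Phillips (2021). The latter also bound the prediction risk of FDRR, but with factors that grow with $\|A\|^2/\gamma$. They note that they have no complete lower bound.

Wang et al. (2018) showed that the classical random sketch inflates the variance and the Hessian sketch inflates the bias. Dereziński et al. (2020) remove the bias of a sketched inverse Hessian by determinantal sampling and a rescaled penalty. Liu and Schäfer (2026) cancel its low-order terms by bootstrapping and aggregation.

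Lower bounds are known for streaming least squares (Clarkson and Woodruff, 2009; Dagan et al., 2019), covariance sketches (Ghashami et al., 2016) and oblivious ridge sketches (Kacham and Woodruff, 2022). None of these compares an estimator's risk with that of ridge regression.

**Our Approach.** FDRR combines a sketched Hessian with the exact vector $A^\top y$. The mismatch leaks signal from strong directions into weak ones, and we remove the leak in two ways.

The first is to apply the row operations of FD to the responses as well. The analysis is then a resolvent comparison of the kind used for Nyström kernel regression by Bach (2013), El Alaoui and Mahoney (2015), and Musco and Musco (2017).

The second is to cancel the leak on average, using random sketches of the rows that FD discards. Sketching those rows is an idea of Huang (2018). We insert the sketches into a Neumann series with independent factors, as in Agarwal et al. (2017), and truncate it at a random depth, as in Rhee and Glynn (2015).

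**Paper Outline.** Section 2 fixes the model. Section 3 gives the one-pass upper and lower bounds, and Section 4 treats further passes. Proofs are in the appendices.

## 2 Preliminaries and Notation

Unmarked norms are Euclidean or spectral. Let $K=A^\top A$, and let $d_\gamma=\operatorname{tr}(KH^{-1})$ be the effective dimension. We make no assumption on the rank, conditioning or row order of $A$. Throughout, $0\le k<m$ and
$$b=\frac{\Delta_k}{(m-k)\gamma}.$$
The algorithms do not use $k$, so each bound holds for all admissible $k$ at once. Upper bounds count real words and assume exact arithmetic.

**Frequent Directions with responses.** Algorithm A1 in Appendix A is the usual buffered FD with two additions. It carries the responses along, and it emits the rows that it removes.

**Lemma 1.** *For $m\le d$, Algorithm A1 uses one pass, $O(md)$ space and $O(nmd)$ time. It returns $B=SA$ and $z=Sy$, and emits the rows of a matrix $C$. The matrices $S$ and $C$ depend only on $A$. With $Q=C^\top C$,*
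$$\|S\|\le1,\qquad K=B^\top B+Q,\qquad \|Q\|\le b\gamma,\qquad \operatorname{tr}Q\le2mb\gamma .$$

We write $P=(B^\top B+\gamma I)^{-1}$. After one SVD of $B$, it can be applied in $O(md)$ time. If $m>d$, one can store $K$ and solve exactly.

**Statistical setting.** The design $A$ is fixed and $y=Ax_0+\varepsilon$, with $\mathbb E\varepsilon=0$ and $\mathbb E\varepsilon\varepsilon^\top=\sigma^2I$. For an estimator $\hat x$, let $\mathsf{var}(\hat x)$ be its covariance matrix, and put
$$\mathsf{bias}(\hat x)=\mathbb E\hat x-x_0,\qquad \mathsf{MSE}(\hat x)=\mathbb E\|\hat x-x_0\|^2,\qquad \mathsf{Risk}(\hat x)=\mathbb E\|A(\hat x-x_0)\|^2 .$$
For a randomized estimator these expectations are over both the noise and the algorithm's independent coins. We write $\mathbb E_c$ for expectation over the coins alone. For the exact solution,
$$\mathsf{bias}(x^\star)=-\gamma H^{-1}x_0,\qquad \operatorname{tr}\mathsf{var}(x^\star)=\sigma^2\|H^{-1}A^\top\|_F^2 .$$

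## 3 Statistical Properties of One-Pass Ridge Regression

We begin with the reason a new estimator is needed.

**Proposition 1.** *Fix $m\ge2$, $\theta\in(0,1)$ and $\gamma,\sigma>0$. There are full-rank designs with $n>d$ that satisfy (1) for $k=1$, and vectors $x_0$, for which $\mathsf{MSE}(x^\star)$ stays bounded while the bias of FDRR is arbitrarily large.*

The gap in Dickens (2020) follows his Lemma 3, where eigenvalue bounds for a nonsymmetric matrix are used as singular value bounds. The following comparison does hold, and it is enough to recover his variance theorem.

**Lemma 2.** *We have $P=(I+PQ)H^{-1}$, $\|PQ\|\le b$ and $P\preceq(1+b)H^{-1}$. For every matrix $X$ with $d$ rows, in both the spectral and Frobenius norms,*
$$(1+b)^{-1}\|H^{-1}X\|\le\|PX\|\le(1+b)\|H^{-1}X\| .$$

### 3.1 Sketching the Responses

Let $x^D=PB^\top z$ be the ridge solution for the sketched data. Since $z=Bx_0+S\varepsilon$, the sketch is again a linear model with parameter $x_0$. Since $\|S\|\le1$, the noise is not amplified.

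**Theorem 1.** *For all $A$, $x_0$, $\sigma$ and $\gamma$,*
$$(1+b)^{-2}\|\mathsf{bias}(x^\star)\|^2\le\|\mathsf{bias}(x^D)\|^2\le(1+b)^2\|\mathsf{bias}(x^\star)\|^2,$$
$$\operatorname{tr}\mathsf{var}(x^D)\le(1+b)^2\operatorname{tr}\mathsf{var}(x^\star),\qquad \mathsf{MSE}(x^D)\le(1+b)^2\,\mathsf{MSE}(x^\star).$$
*If $b\le1$, then also $\mathsf{Risk}(x^D)\le(1+\sqrt b)^2\,\mathsf{Risk}(x^\star)$.*

Under (1) we have $(1+b)^2\le(1-b)^{-2}=1/(1-\theta)$. So $x^D$ satisfies both bias bounds and all the upper bounds stated for FDRR. We assert no lower bound on its variance or MSE, since discarding weak directions can make both smaller than those of $x^\star$.

### 3.2 Exact Bias with a Smaller Sketch

The vector $H^{-1}c$ is the fixed point of $u\mapsto P(c-Qu)$. We cannot store $Q$, but its norm and trace are small, so a random projection of $C$ estimates $Qu$ with little variance.

> **Algorithm 1: Unbiased FD Ridge Regression**
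>
> 1. Draw an integer $J\ge1$ with $\Pr(J=j)=2^{-j}$.
> 2. In one pass, run Algorithm A1 and accumulate $A^\top y$ and $Y_j=G_jC$ for $j=1,\dots,J$. Each $G_j$ has $4m$ rows of independent $\mathcal N(0,1/(4m))$ entries. Its columns are generated when needed and then forgotten.
> 3. Return $x^U=\mathrm{Solve}(A^\top y)$.
>
> $\mathrm{Solve}(c)$:
>
> - Set $u\leftarrow Pc$.
> - For $j=J,J-1,\dots,2$, set $u\leftarrow P(c-2Y_j^\top Y_ju)$.
> - Return $P(c-Y_1^\top Y_1u)$.

Since $\mathbb EJ=2$, the expected space is $O(md)$ and the expected time is $O(nmd)$. The penalty $\gamma$ is needed only after the pass.

**Lemma 3.** *Let $b\le1/4$. Fix $c\in\mathbb R^d$, and let $u^\star=H^{-1}c$ and $\hat u=\mathrm{Solve}(c)$. Then $\mathbb E_c\hat u=u^\star$, and*
$$\mathbb E_c\|\hat u-u^\star\|^2\le2b^2\|u^\star\|^2,\qquad \mathbb E_c\|A(\hat u-u^\star)\|^2\le b^2\Big(\frac{d_\gamma}{m}+2b^2\Big)\gamma\|u^\star\|^2 .$$

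The sketching error has mean zero for every $y$, so it is uncorrelated with the statistical error. This removes the first-order term from the risk.

**Theorem 2.** *If $b\le1/4$, then $\mathsf{bias}(x^U)=\mathsf{bias}(x^\star)$, $\mathsf{var}(x^U)\succeq\mathsf{var}(x^\star)$, and*
$$0\le\mathsf{MSE}(x^U)-\mathsf{MSE}(x^\star)=\operatorname{tr}\mathsf{var}(x^U)-\operatorname{tr}\mathsf{var}(x^\star)\le2b^2\,\mathbb E\|x^\star\|^2 .$$
*If $m\ge8d_\gamma$, then*
$$0\le\mathsf{Risk}(x^U)-\mathsf{Risk}(x^\star)\le8\Big(\frac{d_\gamma}{m}\Big)^3\gamma\,\mathbb E\|x^\star\|^2 .$$

For $\theta\le1$, one of $x^D$ and $x^U$ therefore has MSE at most $(1+\theta)\mathsf{MSE}(x^\star)$ once
$$m\ge k+\frac{\Delta_k}{\gamma}\,\min\Big\{\frac3\theta,\;4+\sqrt{\frac{2\rho}{\theta}}\Big\}.\tag{2}$$
For prediction, put $\rho_A=\gamma\,\mathbb E\|x^\star\|^2/\mathsf{Risk}(x^\star)$. Then $m\ge d_\gamma\max\{8,\,2(\rho_A/\theta)^{1/3}\}$ gives relative error $\theta$.

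**Remark 1.** We have $\mathbb E\|x^\star\|^2\le\|x_0\|^2+\operatorname{tr}\mathsf{var}(x^\star)$, so $\rho\le1+\|x_0\|^2/\mathsf{MSE}(x^\star)$. Thus $\rho=O(1)$ whenever ridge regression misses a constant fraction of the signal, however ill-conditioned $A$ is. Under the prior $x_0\sim\mathcal N(0,\sigma^2I/\gamma)$, for which $\gamma$ is the optimal penalty, the numerator and denominator of $\rho_A$ both average to $\sigma^2d_\gamma$.

**Remark 2.** Fixing $J=1$ gives worst-case space $O(md)$ and gives up exact unbiasedness. For $b\le1/4$, the MSE is still at most $(1+b^2)\mathsf{MSE}(x^\star)+3b^2\mathbb E\|x^\star\|^2$.

### 3.3 A Matching Lower Bound

A *one-pass algorithm* reads the rows of $[A,\,y]$ in order. It has unlimited computation and free access to its coins, and it may know $n$, $\gamma$ and $\sigma$. Between rows its state takes at most $2^L$ values, where $L$ may depend on the coins. Its space is $\mathbb EL$ bits.

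Rescaling $A$ and $y$ lets us take $\gamma=\sigma=1$. A bar denotes an average over a distribution of instances $(A,x_0)$.

**Theorem 3.** *Let the noise be standard Gaussian and $\gamma=1$. Let $N$ be an integer with $1\le N\le d/2$, and let $0<\lambda\le1$ and $0<s\le1/\lambda$. There is a distribution over instances with $\operatorname{rank}A=2N$, $\Delta_1\le3\lambda N$, and*
$$N/4\le\overline{\mathsf{MSE}}(x^\star)\le3N,\qquad \overline{\mathbb E}\|x^\star\|^2\le(s+3\lambda)N+1,$$
*on which every one-pass algorithm with at most $Nd/40$ bits satisfies*
$$\overline{\mathsf{MSE}}(\hat x)-\overline{\mathsf{MSE}}(x^\star)\ge\lambda^2sN/25 .$$
*If $d=2N$, it also satisfies $\overline{\mathsf{Risk}}(\hat x)-\overline{\mathsf{Risk}}(x^\star)\ge\lambda^3sN/75$.*

The first $N$ rows contain a random matrix $Z$ with orthonormal rows. Ridge regression is almost the Bayes estimator for the distribution, so an algorithm of comparable risk must nearly reproduce it. This means multiplying $Z^\top$ by a vector that is determined only by the last row, after $Z$ has left the stream.

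Combining the three theorems gives our main result.

**Theorem 4.** *Let $d,k\ge2$, $\Delta\ge0$ and $\gamma,\sigma>0$. Let $\theta,\zeta\ge0$, and suppose $\eta=\max\{\theta,\zeta\}$ lies in $(0,1/100]$. Consider the requirement*
$$\mathsf{MSE}(\hat x)\le(1+\theta)\,\mathsf{MSE}(x^\star)+\zeta^2\,\mathbb E\|x^\star\|^2\tag{3}$$
*for every $x_0$ and every design with $\Delta_k\le\Delta$. Put*
$$m^\star=\min\Big\{d,\;k+\frac{\Delta}{\gamma\eta}\Big\}.$$
*One pass and $O(dm^\star)$ expected words suffice for (3), deterministically if $\theta\ge\zeta$. Every one-pass algorithm satisfying (3) needs $\Omega(dm^\star)$ bits, even for Gaussian noise.*

**Remark 3.** Taking $\zeta=0$ shows that the rate $1/\theta$ in (2) is optimal when $\rho$ is unrestricted.

Theorem 3 also matches (2) at each intermediate signal level. Take $1\le s\le1/(100\theta)$, $\lambda=10\sqrt{\theta/s}$ and $\Delta=3\lambda N$. The ratio $\overline{\mathbb E}\|x^\star\|^2/\overline{\mathsf{MSE}}(x^\star)$ is then at most $20s$, and the excess MSE is at least $4\theta N>\theta\,\overline{\mathsf{MSE}}(x^\star)$. So relative error $\theta$ on this distribution needs $\Omega(Nd)=\Omega(d\Delta\sqrt{s/\theta})$ bits.

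Finally, take $d=2N$ and $s=\lambda\ge1/N$. Then $d_\gamma\le4\lambda N$, and the excess prediction risk is $\Omega((d_\gamma/N)^3\,\overline{\mathbb E}\|x^\star\|^2)$. This matches the cube in Theorem 2.

## 4 Iterative Frequent Directions Ridge Regression

Each further pass supplies one exact gradient. We use the iteration of Dickens (2020), but start it from $x^D$:
$$x^{(1)}=x^D,\qquad x^{(t+1)}=x^{(t)}-P\,\nabla f(x^{(t)}).$$
For $t\ge2$ we may replace the last step by an unbiased one, using sketches from the first pass:
$$\tilde x^{(t)}=x^{(t-1)}-\mathrm{Solve}\big(\nabla f(x^{(t-1)})\big).$$
Both $x^{(t)}$ and $\tilde x^{(t)}$ take $t$ passes.

**Theorem 5.** *For every $y$, $\|x^{(t+1)}-x^\star\|\le b\,\|x^{(t)}-x^\star\|$. Under the linear model,*
$$\|\mathbb E(x^{(t)}-x^\star)\|\le b^t\|\mathsf{bias}(x^\star)\|,\qquad \operatorname{tr}\mathsf{var}(x^{(t)}-x^\star)\le(1+b)^2b^{2t-2}\operatorname{tr}\mathsf{var}(x^\star).$$
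*If $b\le1/4$ and $t\ge2$, then $\mathsf{bias}(\tilde x^{(t)})=\mathsf{bias}(x^\star)$ and*
$$\mathsf{MSE}(x^\star)\le\mathsf{MSE}(\tilde x^{(t)})\le(1+4b^{2t-2})\,\mathsf{MSE}(x^\star).$$

The contraction factor $b$ is the one-step bound of Shi and Phillips applied repeatedly. Dickens has $b/(1-b)$ for this iteration. The main change is that the error is now measured against the statistical error of $x^\star$ instead of $\|x^\star\|$. In particular, for $\theta\le1$, two passes with $m\ge k+4\Delta_k/(\gamma\sqrt\theta)$ give exact bias and an MSE ratio in $[1,1+\theta]$ for every $x_0$.

## 5 Conclusion

FD can match the MSE of ridge regression in one pass, provided that the responses are sketched too or the discarded rows are corrected for on average. The better of these two methods uses optimal space.

Some questions remain. Choosing between the two estimators in (2) requires a bound on $\rho$, and we have no adaptive rule. We have not analysed finite precision, so our upper bounds are in words and our lower bounds are in bits. We prove optimality for prediction risk only in the case $d=2N$ of Theorem 3, and we prove no multi-pass lower bound.

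## A Frequent Directions Properties

> **Algorithm A1: FD with responses**
>
> Keep a buffer $[B,\,z]$ with $2m$ slots, initially zero. Put each incoming row of $[A,\,y]$ into a free slot. Whenever no slot is free:
>
> 1. Write $BB^\top=U\operatorname{diag}(\mu_1,\dots,\mu_{2m})U^\top$ with $U$ orthogonal and $\mu_1\ge\dots\ge\mu_{2m}$. Set $\delta=\mu_m$.
> 2. Let $D$ be diagonal, with $D_{ii}=\sqrt{1-\delta/\mu_i}$ if $\mu_i>\delta$ and $D_{ii}=0$ otherwise.
> 3. Emit the rows of $(I-D^2)^{1/2}U^\top B$.
> 4. Set $[B,\,z]\leftarrow DU^\top[B,\,z]$ and free slots $m,\dots,2m$.

**Proof of Lemma 1.** Each compression multiplies the buffer on the left by a matrix of norm at most one that depends only on $A$. Composing these operations gives $[B,z]=S[A,y]$ with $\|S\|\le1$. At each compression, the Gram matrices of the kept and emitted rows add up to that of the old buffer. Hence $K=B^\top B+Q$.

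The rest follows the argument of Ghashami et al. (2016). An emitted block has squared singular values $\min\{\mu_i,\delta\}$ for $i\le2m$, and at least $m$ of these equal $\delta$. Let $\bar\delta$ be the sum of all the values of $\delta$. Then
$$\|Q\|\le\bar\delta,\qquad m\bar\delta\le\operatorname{tr}Q\le2m\bar\delta .$$
Evaluate $\operatorname{tr}Q$ in an eigenbasis of $K$, using $Q\preceq\bar\delta I$ on the top $k$ vectors and $Q\preceq K$ on the others. This gives $m\bar\delta\le k\bar\delta+\Delta_k$, so $\bar\delta\le b\gamma$.

A compression costs $O(m^2d)$ time and occurs at most once per $m$ rows. ∎

**Proof of Lemma 2.** Since $H=P^{-1}+Q$,
$$P=(I+PQ)H^{-1},\qquad H^{-1}=(I-H^{-1}Q)P .$$
Both $\|P\|$ and $\|H^{-1}\|$ are at most $1/\gamma$, so $\|PQ\|$ and $\|H^{-1}Q\|$ are at most $b$. The norm comparisons follow. Also $Q\preceq b\gamma I\preceq bP^{-1}$, so $H\preceq(1+b)P^{-1}$. Inverting gives $P\preceq(1+b)H^{-1}$. ∎

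We have $\|H^{-1}A^\top\|\le1/(2\sqrt\gamma)$ and $\gamma\|H^{-1}A^\top\|_F^2\le d_\gamma$. Lemma 2 with $X=A^\top$ therefore gives
$$\|AP\|\le\frac{1+b}{2\sqrt\gamma},\qquad \|AP\|_F^2\le\frac{(1+b)^2d_\gamma}{\gamma}.\tag{4}$$

## B Statistical Perspectives

### B.1 Proof of Proposition 1

Let $d=2m+1$, $v=(e_1+e_d)/\sqrt2$ and $v'=(e_1-e_d)/\sqrt2$. The stream consists of the rows $\sqrt\lambda\,e_1,\dots,\sqrt\lambda\,e_{2m}$, followed by two copies of $Rv/\sqrt2$. Then $n=d+1$, the rank is $d$, and
$$K=\lambda\Pi+R^2vv^\top,$$
where $\Pi$ projects onto the first $2m$ coordinates.

The tail $\Delta_1$ is continuous in $\lambda$ and satisfies $(2m-1)\lambda\le\Delta_1\le2m\lambda$. So for each $R$ we can choose $\lambda$ to satisfy (1) with $k=1$, and this $\lambda$ is bounded away from zero uniformly in $R$.

FD shrinks the first $2m$ rows to zero and keeps the last two. Thus $B^\top B=R^2vv^\top$ and $Q=\lambda\Pi$. Take $x_0=Rv$. The bias of FDRR is $(PK-I)x_0=P(Q-\gamma I)x_0$. Since $Pv'=v'/\gamma$ and $v'\perp v$, its component along $v'$ is
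$$\frac{R\lambda}{\gamma}\,v'^\top\Pi v=\frac{R\lambda}{2\gamma},$$
which tends to infinity with $R$.

On the other hand, $x_0x_0^\top\preceq H$ gives $\|H^{-1}x_0\|^2\le\|H^{-1}\|\le1/\gamma$. Hence $\mathsf{MSE}(x^\star)\le\gamma+\sigma^2d/(4\gamma)$ for every $R$. ∎

### B.2 Proof of Theorem 1

Since $z=Bx_0+S\varepsilon$ and $PB^\top B=I-\gamma P$,
$$x^D-x_0=-\gamma Px_0+PA^\top S^\top S\,\varepsilon.\tag{5}$$
The bias bounds are Lemma 2 with $X=x_0$. For the variance,
$$\|PA^\top S^\top S\|_F\le\|PA^\top\|_F\le(1+b)\|H^{-1}A^\top\|_F .$$
Adding the squared bias and the variance gives the MSE bound.

For prediction, put $u=H^{-1}x_0$, so that $Px_0=u+PQu$. Since $Q^2\preceq b\gamma Q\preceq b\gamma K$, we have $\|Qu\|\le\sqrt{b\gamma}\,\|Au\|$. By (4) and $b\le1$,
$$\|APx_0\|\le\Big(1+\frac{(1+b)\sqrt b}{2}\Big)\|Au\|\le(1+\sqrt b)\,\|AH^{-1}x_0\| .$$
Moreover $0\preceq APA^\top\preceq(1+b)AH^{-1}A^\top$. The Frobenius norm is monotone on positive semidefinite matrices, so
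$$\|APA^\top S^\top S\|_F\le\|APA^\top\|_F\le(1+\sqrt b)\,\|AH^{-1}A^\top\|_F .$$
By (5), these two estimates bound the bias and variance parts of $\mathsf{Risk}(x^D)$ by those of $\mathsf{Risk}(x^\star)$. ∎

### B.3 Proofs of Lemma 3 and Theorem 2

**Proof of Lemma 3.** All expectations in this proof are over the coins.

*One sketch.* Let $\tilde Q_j=Y_j^\top Y_j$, which has mean $Q$. For a standard Gaussian vector $g$ and a fixed vector $h$, the vector $gg^\top h$ has mean $h$ and covariance $\|h\|^2I+hh^\top$. Take $h=Cu$ and average over the $4m$ rows of $G_j$. For any fixed matrix $W$ and vector $u$,
$$\mathbb E\|W(\tilde Q_j-Q)u\|^2=\frac{\|WC^\top\|_F^2\|Cu\|^2+\|WQu\|^2}{4m}\le\frac{b\gamma}{2m}\|WC^\top\|_F^2\,\|u\|^2 .$$
By Lemma 1 and (4), $\|PC^\top\|_F^2\le2mb/\gamma$ and $\|APC^\top\|_F^2\le b(1+b)^2d_\gamma$. Therefore
$$\mathbb E\|P(\tilde Q_j-Q)u\|^2\le b^2\|u\|^2,\tag{6}$$
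$$\mathbb E\|AP(\tilde Q_j-Q)u\|^2\le\frac{(1+b)^2b^2d_\gamma}{2m}\,\gamma\|u\|^2.\tag{7}$$

*The series.* For the analysis, let the independent sketches $\tilde Q_j$ exist for all $j\ge1$. Let $\chi_2,\chi_3,\dots$ be independent fair bits, and let $J+1$ be the first index at which $\chi_j=0$. This gives $J$ the law used in Algorithm 1.

Put $F_1=\tilde Q_1$, and $F_j=2\chi_j\tilde Q_j$ for $j\ge2$. The $F_j$ are independent with mean $Q$. By (6) and $\|PQ\|\le b$, for every $j$,
$$\mathbb E\|PF_ju\|^2\le4b^2\|u\|^2,\qquad \mathbb E\|P(F_j-Q)u\|^2\le3b^2\|u\|^2.\tag{8}$$
Define
$$u_j=\sum_{i\ge0}(-PF_j)(-PF_{j+1})\cdots(-PF_{j+i-1})\,Pc .$$
Almost surely only finitely many terms are nonzero. We have $u_j=P(c-F_ju_{j+1})$ and $u_{J+1}=Pc$, so $u_1=\hat u$.

By (8) and independence, the $i$th term has $L^2$ norm at most $(2b)^i\|Pc\|$. The series therefore converges in $L^2$, and
$$\mathbb Eu_j=\sum_{i\ge0}(-PQ)^iPc=(I+PQ)^{-1}Pc=u^\star .$$

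*The variance.* Since $u^\star=P(c-Qu^\star)$,
$$u_j-u^\star=-P(F_j-Q)u_{j+1}-PQ(u_{j+1}-u^\star).\tag{9}$$
The first term has mean zero given $u_{j+1}$. So the two terms are orthogonal in $L^2$, and they remain so after multiplication by $A$.

The case $c=0$ is trivial, so assume $u^\star\ne0$. The vectors $u_2$ and $u_3$ have the same law. Write $\nu\|u^\star\|^2$ for their common mean squared distance from $u^\star$, which is finite. Each has second moment $(1+\nu)\|u^\star\|^2$. By (8) and (9) with $j=2$,
$$\nu\le3b^2(1+\nu)+b^2\nu,\qquad\text{so}\qquad \nu\le\frac{3b^2}{1-4b^2}\le4b^2\le\frac14 .$$
Now take $j=1$ in (9). By (6),
$$\mathbb E\|\hat u-u^\star\|^2\le b^2(1+2\nu)\|u^\star\|^2\le2b^2\|u^\star\|^2 .$$
By (7) and (4),
$$\mathbb E\|A(\hat u-u^\star)\|^2\le(1+b)^2b^2\Big(\frac{(1+\nu)d_\gamma}{2m}+\frac\nu4\Big)\gamma\|u^\star\|^2\le b^2\Big(\frac{d_\gamma}m+2b^2\Big)\gamma\|u^\star\|^2 .\qquad∎$$

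**Proof of Theorem 2.** Condition on $y$ and apply Lemma 3 with $c=A^\top y$. Then $\mathbb E[x^U\mid y]=x^\star$, so the biases agree and
$$\mathsf{var}(x^U)=\mathsf{var}(x^\star)+\mathbb E(x^U-x^\star)(x^U-x^\star)^\top .$$
Hence the excess MSE equals $\mathbb E\|x^U-x^\star\|^2$, and the excess prediction risk equals $\mathbb E\|A(x^U-x^\star)\|^2$. The first claim follows from Lemma 3.

For the second, let $k$ be the number of eigenvalues of $K$ above $\gamma$. Since $\min\{1,x\}\le2x/(1+x)$ for $x\ge0$, we have $k+\Delta_k/\gamma\le2d_\gamma\le m/4$. Thus
$$b=\frac{\Delta_k/\gamma}{m-k}\le\frac{k+\Delta_k/\gamma}{m}\le\frac{2d_\gamma}{m}\le\frac14 .$$
With $r=d_\gamma/m\le1/8$, the factor in Lemma 3 is at most $4r^2(r+8r^2)\le8r^3$. ∎

**Proof of Remark 2.** With $J=1$, the mean of the output given $y$ is $x^\star-(PQ)^2x^\star$. By (6), the trace of its conditional covariance is at most $b^2\|PA^\top y\|^2\le b^2(1+b)^2\|x^\star\|^2$. Writing $X=\mathbb E\|x^\star\|^2$, its MSE is at most
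$$\big(\sqrt{\mathsf{MSE}(x^\star)}+b^2\sqrt X\big)^2+b^2(1+b)^2X\le(1+b^2)\,\mathsf{MSE}(x^\star)+3b^2X .\qquad∎$$

### B.4 Proof of Theorem 3

We first show that a random orthonormal frame cannot be compressed.

**Lemma 4.** *Let $p\ge N$, and let $Z\in\mathbb R^{N\times p}$ be uniformly distributed subject to $ZZ^\top=I$. If $M$ is a function of $Z$ taking at most $2^L$ values, then*
$$\mathbb E\|Z-\mathbb E[Z\mid M]\|_F^2\ge N-\sqrt{5NL/p}.$$

*Proof.* Write $Z=(GG^\top)^{-1/2}G$, where $G$ is an $N\times p$ standard Gaussian matrix. By rotational invariance, $Z$ is independent of $GG^\top$, and $\mathbb E(GG^\top)^{1/2}=\kappa I$ for a scalar $\kappa$. Thus $\mathbb E[G\mid Z]=\kappa Z$.

A uniformly chosen eigenvalue $\mu$ of $GG^\top$ has $\mathbb E\mu=p$ and $\mathbb E\mu^2=p(p+N+1)\le3p^2$. By Hölder's inequality,
$$\kappa=\mathbb E\mu^{1/2}\ge\frac{(\mathbb E\mu)^{3/2}}{(\mathbb E\mu^2)^{1/2}}\ge\sqrt{p/3}.$$

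The matrix $\hat Z=\mathbb E[Z\mid M]$ takes at most $2^L$ values $Z_i$, each with $\|Z_i\|_F\le\sqrt N$. Jensen's inequality and the standard bound on a maximum of Gaussians give
$$\mathbb E\|\hat Z\|_F^2=\mathbb E\langle Z,\hat Z\rangle\le\mathbb E\max_i\langle Z,Z_i\rangle\le\frac1\kappa\,\mathbb E\max_i\langle G,Z_i\rangle\le\sqrt{\frac{6\ln2\cdot NL}{p}} .$$
Finally, $\mathbb E\|Z-\hat Z\|_F^2=N-\mathbb E\|\hat Z\|_F^2$ and $6\ln2<5$. ∎

In the rest of this subsection, expectations also average over the instance.

**The distribution.** Let $p=d-N\ge d/2$. Independently draw $Z$ as in Lemma 4, $a\sim\mathcal N(0,sI_N)$, and $u,v\sim\mathcal N(0,I_N)$. Define $R>0$ by $R^{-2}=\lambda^3sN/1800$, and put
$$A=\begin{bmatrix}\sqrt\lambda\,I&\sqrt\lambda\,Z\\ \sqrt\lambda\,I&0\\ R\,a^\top&0\end{bmatrix},\qquad x_0=\begin{bmatrix}a+u\\ Z^\top v\end{bmatrix}.$$
Since $ZZ^\top=I$, the response vector $y$ is a function of $T=(a,u,v,\varepsilon)$, which is independent of $Z$. Its first $N$ entries are
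$$w=\sqrt\lambda\,(a+u+v)+\varepsilon_{1:N}.$$

Let $\Sigma=\operatorname{diag}(I,Z^\top Z)$, a projection of rank $2N$. The first $2N$ rows of $A$ span its range. Their Gram matrix has nonzero eigenvalues $\lambda(3\pm\sqrt5)/2$, each with multiplicity $N$, and these lie in $[\lambda/3,3\lambda]$.

The last row also lies in the range of $\Sigma$. Hence $\operatorname{rank}A=2N$ and $\Delta_1\le3\lambda N$. By interlacing, every eigenvalue of $K$ other than the largest is at most $3\lambda$.

**Step 1: ridge regression is almost Bayes.** Let $g=(a,0)=A^\top e_n/R$. Given $A$, the vector $x_0$ has law $\mathcal N(g,\Sigma)$, and $\Sigma A^\top=A^\top$. The posterior mean is therefore
$$x^B=g+A^\top(AA^\top+I)^{-1}(y-Ag)=x^\star+H^{-1}g,$$
and the posterior covariance is $\Sigma-KH^{-1}$. Since $\|H^{-1}A^\top\|\le1$ and $\|AH^{-1}A^\top\|\le1$,
$$\|x^B-x^\star\|\le1/R,\qquad\|A(x^B-x^\star)\|\le1/R .$$

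For any estimator $\hat x$ and $W\in\{I,A\}$,
$$\mathbb E\|W(\hat x-x_0)\|^2=\mathbb E\|W(x^B-x_0)\|^2+\mathbb E\|W(\hat x-x^B)\|^2 .$$
Applying this to both $\hat x$ and $x^\star$ gives
$$\mathbb E\|W(\hat x-x_0)\|^2-\mathbb E\|W(x^\star-x_0)\|^2\ge\mathbb E\|W(\hat x-x^B)\|^2-R^{-2}.\tag{10}$$

The posterior covariance has trace $2N-d_\gamma$, and $d_\gamma\le1+\frac34(2N-1)$. Thus $N/4\le\overline{\mathsf{MSE}}(x^\star)\le2N+R^{-2}\le3N$.

Given $A$, the vector $x^\star$ has mean $H^{-1}Kg$ and covariance $KH^{-1}$. Since $d_\gamma\le1+\Delta_1$,
$$\overline{\mathbb E}\|x^\star\|^2\le\mathbb E\|g\|^2+\mathbb Ed_\gamma\le sN+1+3\lambda N .$$

**Step 2: the first $N$ rows do not determine the target.** The last $p$ coordinates of $x^B$ equal $Z^\top\hat v$, where $\hat v=\mathbb E[v\mid a,y]$ is a function of $T$. Gaussian conditioning gives
$$\mathbb E[\hat v\mid a,w]=\mathbb E[v\mid a,w]=\frac{\sqrt\lambda\,(w-\sqrt\lambda\,a)}{1+2\lambda},\qquad \operatorname{Cov}(a\mid w)=\frac{s(1+2\lambda)}{1+2\lambda+\lambda s}\,I .$$
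By the law of total covariance, together with $\lambda\le1$ and $\lambda s\le1$,
$$\mathbb E[\hat v\hat v^\top\mid w]\succeq\operatorname{Cov}\big(\mathbb E[\hat v\mid a,w]\,\big|\,w\big)=\frac{\lambda^2s}{(1+2\lambda)(1+2\lambda+\lambda s)}\,I\succeq\frac{\lambda^2s}{12}\,I.\tag{11}$$

**Step 3: the state does not determine $Z$.** Let $\omega$ denote the coins, and let $M=M(Z,w,\omega)$ be the state after the first $N$ rows. The later rows and responses are functions of $T$. So the output $\hat x$ is a function of $(M,T,\omega)$.

The matrix $Z$ is independent of $(T,\omega)$, and $M$ depends on $T$ only through $w$. Therefore
$$\hat Z:=\mathbb E[Z\mid M,T,\omega]=\mathbb E[Z\mid M,w,\omega].$$
The best mean-square estimate of $Z^\top\hat v$ from $(M,T,\omega)$ is $\hat Z^\top\hat v$. Hence
$$\mathbb E\|\hat x-x^B\|^2\ge\mathbb E\|(Z-\hat Z)^\top\hat v\|^2 .$$

The matrix $Z-\hat Z$ is a function of $(Z,w,\omega)$. Given these variables, $\hat v$ has the same law as it has given $w$ alone. By (11),
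$$\mathbb E\|\hat x-x^B\|^2\ge\frac{\lambda^2s}{12}\,\mathbb E\|Z-\hat Z\|_F^2 .$$

Apply Lemma 4 for each fixed $(w,\omega)$ and average, using concavity of the square root. Since $\mathbb EL\le Nd/40\le Np/20$, this gives $\mathbb E\|Z-\hat Z\|_F^2\ge N/2$. Therefore
$$\mathbb E\|\hat x-x^B\|^2\ge\lambda^2sN/24 .$$

By (10) with $W=I$, the excess MSE is at least $\lambda^2sN\big(\frac1{24}-\frac1{1800}\big)\ge\lambda^2sN/25$.

If $d=2N$, then $K\succeq(\lambda/3)I$. By (10) with $W=A$, the excess prediction risk is at least $\lambda^3sN\big(\frac1{72}-\frac1{1800}\big)=\lambda^3sN/75$. ∎

### B.5 Proof of Theorem 4

*Upper bound.* Let $m=k+1+\lceil3\Delta/(\gamma\eta)\rceil$. If $m>d$, store $K$ and $A^\top y$ and solve exactly, using $O(d^2)=O(dm^\star)$ words. Otherwise $m=O(m^\star)$ and $b\le\eta/3$.

- If $\theta\ge\zeta$, then $(1+b)^2\le1+\theta$, and $x^D$ satisfies (3) by Theorem 1.
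- If $\zeta>\theta$, then $b\le1/4$ and $2b^2\le\zeta^2$, and $x^U$ satisfies (3) by Theorem 2.

*Lower bound.* Replacing $(A,x_0,y)$ by $(A/\sqrt\gamma,\ \sqrt\gamma\,x_0/\sigma,\ y/\sigma)$ multiplies every term of (3) by the same factor. We may therefore assume $\gamma=\sigma=1$. Apply Theorem 3 with
$$\lambda=100\eta,\qquad s=1/\lambda,\qquad N=\min\Big\{\lfloor d/2\rfloor,\ \max\big\{\lfloor k/2\rfloor,\ \lfloor\Delta/(3\lambda)\rfloor\big\}\Big\}.$$
Then $N\ge1$ and $N=\Omega(m^\star)$. Either $\operatorname{rank}A=2N\le k$, or $\Delta_k\le\Delta_1\le3\lambda N\le\Delta$. So every design in the distribution is admissible.

Averaging (3) over the distribution bounds the excess MSE by
$$3\theta N+\zeta^2\cdot\frac{5N}{\lambda}\le3.05\,\eta N .$$
By Theorem 3, an algorithm with at most $Nd/40$ bits has excess MSE at least $\lambda N/25=4\eta N$. Hence any algorithm satisfying (3) uses more than $Nd/40=\Omega(dm^\star)$ bits. ∎

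## C Iterative Frequent Directions Ridge Regression: Theory

**Proof of Theorem 5.** We have $\nabla f(x)=H(x-x^\star)$ and $I-PH=-PQ$. Hence
$$x^{(t+1)}-x^\star=-PQ\,(x^{(t)}-x^\star),\tag{12}$$
and $\|PQ\|\le b$ gives the contraction.

Put $W=H^{-1}A^\top$. By (5) and $P-H^{-1}=PQH^{-1}$,
$$x^{(1)}-x^\star=PQ\,\mathsf{bias}(x^\star)+\big(PQ\,WS^\top S-W(I-S^\top S)\big)\varepsilon .$$
The first term has norm at most $b\|\mathsf{bias}(x^\star)\|$. Since $0\preceq S^\top S\preceq I$, the matrix multiplying $\varepsilon$ has Frobenius norm at most $(1+b)\|W\|_F$. The matrix $PQ$ does not depend on the noise, so applying (12) a further $t-1$ times proves both moment bounds. Together they give
$$\mathbb E\|x^{(t)}-x^\star\|^2\le(1+b)^2b^{2t-2}\,\mathsf{MSE}(x^\star).\tag{13}$$

For the last claim, condition on $y$. The vector $c=\nabla f(x^{(t-1)})$ does not depend on the coins, and $H^{-1}c=x^{(t-1)}-x^\star$. Lemma 3 gives
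$$\mathbb E_c\,\tilde x^{(t)}=x^\star,\qquad \mathbb E_c\|\tilde x^{(t)}-x^\star\|^2\le2b^2\|x^{(t-1)}-x^\star\|^2 .$$
As in Theorem 2, the biases agree and the excess MSE equals $\mathbb E\|\tilde x^{(t)}-x^\star\|^2$. By (13) and $b\le1/4$, this is at most
$$2(1+b)^2b^{2t-2}\,\mathsf{MSE}(x^\star)\le4b^{2t-2}\,\mathsf{MSE}(x^\star).\qquad∎$$
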